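# Exact Learning of Functions with Small Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every boolean function on $n$ variables with spectral norm at most $M$ can be identified exactly from membership and equivalence queries. The algorithm is deterministic and runs in time $M^{O(M)}n^{O(1)}$. It assumes nothing about the target except the bound on its norm, and it also works for integer-valued targets. It partitions the spectrum along directions extracted from counterexamples.

It follows that these functions are learnable with membership queries under every distribution, and that depth two threshold circuits for them can be found by queries. The running time is polynomial when $M=O(\log n/\log\log n)$.

## 1 Introduction

A small spectral norm makes a function easy to learn under the uniform distribution. We ask what it guarantees when the distribution is arbitrary.

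### 1.1 Definitions

Let $G=\mathbb F_2^n$. The *parity functions* are the maps $\chi(x)=(-1)^{z\cdot x}$ for $z\in G$. Every $f:G\to\mathbb R$ has a unique expansion $f=\sum_\chi\widehat f(\chi)\chi$, and its *spectral norm* is $L(f)=\sum_\chi|\widehat f(\chi)|$. A *coset* is a translate of a linear subspace of $G$.

We use Angluin's model of exact learning [An]. A *membership query* asks for the value of the target $f$ at a point. An *equivalence query* proposes a hypothesis. The reply either confirms that it equals $f$ or gives an adversarially chosen point where the two differ.

### 1.2 The Problem

Kushilevitz and Mansour [KM] learn $f$ under the uniform distribution, with membership queries, in time polynomial in $n$ and $L(f)$. Bellare [Be] gave a general method for bounding $L(f)$, and so made their algorithm available for many classes.

His paper touches on other distributions twice. First, it extends the method to product distributions by changing the norm. But for any fixed bias strictly between 0 and 1, the new norm is exponential even for the parity of all $n$ bits. Second, it notes that Blum and Rudich [BR] learn its main example, DNF with $O(\log n)$ terms, exactly. Does a bound on $L(f)$ alone suffice for exact learning?

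The exact learners for DNF [BR], decision trees [Bs] and multiplicity automata [BBBKV] do not answer this. Their representations depend on the coordinates. A random subspace of dimension $n/2$ has exponential size in all of them, although its indicator function has norm 1.

Structure theorems do not immediately answer it either. Green and Sanders [GS] proved that a function of norm $M$ with values in $\{0,1\}$ is a signed sum of boundedly many coset indicators. Sanders [Sa] reduced the number to $\exp(M^{3+o(1)})$. These proofs work with the entire support of the function, which may be exponentially sparse and which the learner cannot sample.

Shpilka, Tal and Volk [STV] construct parity decision trees of size $2^{M^2}n^{2M}$, but their learning algorithm is for the uniform distribution. Treating such trees by linear algebra on low degree polynomials puts a function of $M$ in the exponent of $n$. We know of no published distribution-free algorithm in which that exponent is independent of $M$.

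### 1.3 Our Solution

**Theorem 1.1 (Main Theorem)** *There is a deterministic algorithm which, given an integer $M\ge2$, exactly learns every $f:\mathbb F_2^n\to\mathbb Z$ with $L(f)\le M$ in time $M^{O(M)}n^{O(1)}$. Each hypothesis is a linear combination of $(M\log_2 2n)^{O(M)}$ coset indicators, rounded to the nearest integer.*

All implied constants are absolute. The dependence on $M$ is smaller than Sanders' bound on the number of cosets.

The algorithm of [KM] splits the spectrum along coordinate directions and discards parts with little Fourier weight. We cannot discard those parts, since together they may determine $f$ on the points the adversary prefers. Instead we choose the directions adaptively.

Splitting along $h$ writes an integer-valued function $g$ as
$$g(x)=\tfrac12[g(x)+g(x+h)]+\tfrac12[g(x)-g(x+h)].$$
The second bracket is again integer-valued. We look for directions that make its norm smaller than $L(g)$ by $1/2$, so that recursion on these differences has depth at most $2M$. Given $M^{O(1)}$ points of the support, we can find a short list containing such a direction (Section 3).

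Each function might need $n$ directions, which would lead to $n^{\Theta(M)}$ subproblems. We avoid this by first guessing that averaging along a new direction changes nothing (Section 4). Recursive calls are made only when counterexamples refute this guess for every direction on a list. That can happen only $(M\log 2n)^{O(1)}$ times at each node.

### 1.4 Applications

**Learning under any distribution.** The first application removes the assumption of uniformity from [KM], at the price of a larger dependence on $M$.

**Theorem 1.2** *Boolean functions of spectral norm at most $M$ are PAC learnable with membership queries, under every distribution, in time $M^{O(M)}\,\mathrm{poly}(n,\epsilon^{-1},\log\delta^{-1})$.*

**Constructing neural nets.** Bruck and Smolensky [BS] showed that functions of small spectral norm have small depth two threshold circuits. As [Be] points out, their argument is non-constructive. Our learner can produce such a circuit, although a larger one than theirs.

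**Theorem 1.3** *For boolean targets, the hypotheses in Theorem 1.1 can be taken to be depth two threshold circuits. Their size, their integer weights and the running time are all bounded by $M^{O(M)}n^{O(1)}$.*

## 2 Preliminaries

Boolean functions take values $\pm1$. Throughout, $M\ge2$ is an integer, and $\langle\cdot\rangle$ denotes linear span. The *support* of $g$ is $\{x:g(x)\ne0\}$. Note that $|g(x)|\le L(g)$.

For a subspace $K$, let $K^\perp$ be the group of parity functions equal to 1 on $K$. Define
$$A_Kg(x)=\mathbf E_{k\in K}\,g(x+k)=\sum_{\chi\in K^\perp}\widehat g(\chi)\chi(x).$$
Then $A_KA_W=A_{K+W}$. The indicator of a coset of $K$ has coefficients $\pm1/|K^\perp|$ on $K^\perp$ and zero elsewhere, so its norm is 1. Also
$$A_W\mathbf 1_{a+K}=\frac{|K|}{|K+W|}\,\mathbf 1_{a+K+W}.\tag{1}$$

Let $\Delta_hg(x)=g(x)-g(x+h)$ and $g^+=\sum_\chi|\widehat g(\chi)|\chi$. The operator $\Delta_h$ multiplies $\widehat g(\chi)$ by $1-\chi(h)\in\{0,2\}$. Hence
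$$L(\Delta_hg)=L(g)-g^+(h)\le 2L(g).\tag{2}$$

We use three known results. The first lets us estimate averages deterministically, as in [KM].

**Theorem 2.1** [NN] *Given a basis of $K$ and $\beta>0$, one can construct in time $\mathrm{poly}(n,1/\beta)$ a multiset $S\subseteq K$ such that $|\mathbf E_{s\in S}\chi(s)|\le\beta$ for all $\chi\notin K^\perp$.*

We say that $S$ has *bias* $\beta$. Expanding $g$ in parity functions gives, for every $x$,
$$|\mathbf E_{s\in S}\,g(x+s)-A_Kg(x)|\le\beta L(g).\tag{3}$$

In the next two statements, $c$ is a sufficiently large absolute integer constant.

**Theorem 2.2** [TV, GGMT] *Let $B\subseteq G$ be nonempty and let $D\ge2$. Suppose at least $|B|^3/D$ quadruples in $B^4$ have sum zero. Then some coset of size at most $|B|$ contains at least $D^{-c}|B|$ points of $B$.*

This is the Balog–Szemerédi–Gowers theorem [TV, Theorem 2.29] followed by the polynomial Freiman–Ruzsa theorem [GGMT].

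**Theorem 2.3** [Sa] *Let $g:G\to\mathbb Z$ have $L(g)\le M$. There are subspaces $V_1,\dots,V_r$, with $r\le3M$, and a decomposition $g=u_1+\dots+u_r$ in which $u_i$ is a $\pm1$ sum of at most $2^{cM^4}$ indicators of cosets of $V_i$.*

The grouping by subspace is explicit in the proof of [Sa, Theorem 2.5]. Each step there removes $\exp(M^{3+o(1)})$ cosets of one subspace and lowers the norm by at least $1/2$. We use Theorem 2.3 only in the analysis.

## 3 Good directions

**Definition 3.1** *A nonzero vector $h$ is a* good direction *for $g$ if $L(\Delta_hg)\le L(g)-\frac12$.*

Induction on the spectral norm is carried out in [GS, Sa] by subtracting averages, and in [STV, TWXZ] by restricting to hyperplanes. We use differences because they are exactly integer-valued and can be evaluated everywhere by queries.

Our first lemma says where good directions lie. It uses the classical fact that replacing Fourier coefficients by their absolute values does not decrease even moments.

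**Lemma 3.2** *Let $g:G\to\mathbb Z$ have $L(g)\le M$. If a coset $a+U$ contains more than $3M^5$ points of the support of $g$, then $U$ contains a good direction for $g$.*

**Proof:** We work with Fourier series on $U$. Put $q(u)=g(a+u)$ and $r=q^+$, and let $p$ be the restriction of $g^+$ to $U$. By the triangle inequality, each Fourier coefficient of $p$ is at least the corresponding coefficient of $r$. The latter are nonnegative.

The sum over $U$ of a product of functions is a polynomial in their Fourier coefficients, and this polynomial has nonnegative coefficients. Therefore
$$\sum_U p^3r^2\ge0\qquad\text{and}\qquad \sum_Up^2r^2\ge\sum_Ur^4\ge\sum_Uq^4.$$
Since $q$ is integer-valued, $\sum q^4\ge\sum q^2$. By Parseval's identity, $\sum q^2=\sum r^2$. Thus
$$\sum_Ur^2\le\sum_Up^2(1+p)r^2.$$

Suppose $U$ has no good direction. By (2), $p(h)<1/2$ for every $h\ne0$, and so $p(h)^2(1+p(h))\le3/8$. The term at $h=0$ is at most $M^4(M+1)\le\frac32M^5$. Hence $\sum q^2=\sum r^2\le\frac{12}5M^5$. This contradicts the assumption on the support. ■

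The points supplied by counterexamples may be linearly independent, in which case their span is too large to search. The next procedure finds a small coset to which Lemma 3.2 applies. Its Chebyshev polynomial estimate comes from Méla [Me] and Sanders [Sa]. Set
$$N=M^{10c+7}.$$

**Lemma 3.3** *There is a procedure* FIND *with the following properties. It receives query access to $g:G\to\mathbb Z$, and $N$ distinct points of the support lying in one coset of a subspace $G'$. In time $M^{O(M)}n^{O(1)}$ it either fails or returns a nonempty set $D\subseteq G'\setminus\{0\}$ with $|D|\le2N$. If $L(g)\le M$, it does not fail and $D$ contains a good direction for $g$.*

**Proof:** Let $t=2M+1$, and let $B$ initially be the given set. Repeat the following while possible.

- Find a point of the support outside $B$ that is a sum of an odd number, at most $t$, of elements of $B$, with repetitions allowed. Add it to $B$.
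- If now $|B|=2N$, choose a coordinate that is not constant on $B$. Keep only the points taking its more frequent value, breaking ties arbitrarily.

Sums of an odd number of points stay in their affine span. So $B$ stays in the given coset of $G'$, and a coordinate that becomes constant stays constant. There are thus at most $n$ halvings and $(n+1)N$ additions. Each search examines at most $t(2N)^t=M^{O(M)}$ sums.

At the end, $N\le|B|<2N$. Examine the affine spans of all sets of at most $1+\log_2(2N)$ points of $B$. There are $2^{O(\log^2M)}$ of them, each of size at most $2N$. If one of them, $a+U$, contains more than $3M^5$ points of $B$, return $U\setminus\{0\}$. Otherwise fail.

Assume $L(g)\le M$. By Lemma 3.2 it suffices to show that this last search succeeds. Define
$$s=\sum_{x\in B}|g(x)|,\qquad \xi(\chi)=\frac1s\sum_{x\in B}g(x)\chi(x)\in[-1,1].$$
For odd $j\le t$ we have
$$\sum_\chi\widehat g(\chi)\xi(\chi)^j=s^{-j}\sum_{x_1,\dots,x_j\in B}g(x_1)\cdots g(x_j)\,g(x_1+\dots+x_j).$$
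The loop has stopped, so the right side is unchanged if $g$ is replaced by $g\mathbf 1_B$. That function has Fourier coefficients $s\,\xi(\chi)/|G|$. Consequently
$$\sum_\chi\widehat g(\chi)\xi(\chi)^j=s\,\mathbf E_\chi\,\xi^{j+1}.\tag{4}$$

The function $P(y)=\sin(t\arcsin y)$ is an odd polynomial of degree $t$, bounded by 1 on $[-1,1]$. We have $\sin z\ge z-z^3/6$ for $z\ge0$, and $y\le\arcsin y\le\pi y/2$ on $[0,1]$. These give $yP(y)\ge ty^2-t^3y^4$ on $[-1,1]$. By (4),
$$M\ \ge\ \sum_\chi\widehat g(\chi)P(\xi(\chi))\ \ge\ ts\,\mathbf E\xi^2-t^3s\,\mathbf E\xi^4.$$

Integrality gives $s\,\mathbf E\xi^2=s^{-1}\sum_Bg^2\ge1$. If $E$ counts the quadruples in $B^4$ with sum zero, then $s\,\mathbf E\xi^4\le M^4E/s^3$. Since $t-M\ge t/2$ and $s\ge|B|$, we obtain
$$E\ \ge\ \frac{|B|^3}{2t^2M^4}\ \ge\ \frac{|B|^3}{M^{10}}.$$
By Theorem 2.2, a coset of size at most $|B|$ contains at least $M^{-10c}N=M^7>3M^5$ points of $B$. The affine span of these points is among those examined. ■

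We also need to limit how often averaging along a new direction can have a noticeable effect.

**Definition 3.4** *For a subspace $R$ and a vector $h$, let*
$$\mathrm{cut}_g(h\mid R)=\sum_{\chi\in R^\perp,\ \chi(h)=-1}|\widehat g(\chi)|.$$

This quantity does not increase when $R$ is enlarged. For every $x$,
$$|A_Rg(x)-A_{R+\langle h\rangle}g(x)|\le\mathrm{cut}_g(h\mid R).\tag{5}$$

**Lemma 3.5** *Let $g:G\to\mathbb Z$ have $L(g)\le M$, and let $0<\epsilon\le1$. If $\mathrm{cut}_g(h_j\mid\langle h_1,\dots,h_{j-1}\rangle)\ge\epsilon$ for $j=1,\dots,k$, then $k\le M^{c+8}\log_2(2/\epsilon)$.*

**Proof:** Take $V_1,\dots,V_r$ from Theorem 2.3, and let $\pi_i$ be the uniform distribution on $V_i^\perp$. Then $|\widehat g|\le2^{cM^4}\sum_i\pi_i$ pointwise. Put $\Gamma_j=\langle h_1,\dots,h_j\rangle^\perp$ and $\theta=\epsilon\,2^{-cM^4}/(3M)$.

For each $j$ there is an $i$ with $\pi_i(\Gamma_{j-1}\setminus\Gamma_j)\ge\theta$. For this $i$, the group $\Gamma_j\cap V_i^\perp$ has index two in $\Gamma_{j-1}\cap V_i^\perp$. So
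$$\pi_i(\Gamma_j)=\tfrac12\pi_i(\Gamma_{j-1})\ge\theta.$$
A given $i$ can therefore occur at most $\log_2(1/\theta)$ times. Hence $k\le3M\log_2(1/\theta)$, which implies the stated bound. ■

The norm alone gives only $k\le M/\epsilon$. We will take $\epsilon<1/n$, so the logarithmic dependence is essential.

## 4 Learning an average

We next describe a procedure, called a *tracker*, that tries to approximate $A_Rg$ everywhere. It holds a function $\tau$, initially zero. A *witness* is a point $x$ with $|A_Rg(x)-\tau(x)|\ge\eta$, where $0<\eta\le1$ is a parameter. Put
$$M_1=4^MM,\qquad T=\lceil4M_1N/\eta\rceil.$$

**Lemma 4.1** *Given a subspace $R$ and query access to $g:G\to\mathbb Z$ with $L(g)\le M_1$, there is a tracker with the following properties.*

1. *The function $\tau$ is a combination of fewer than $T$ coset indicators, with coefficients of absolute value at most $M_1$.*
2. *Each witness is processed in time $M^{O(M)}\mathrm{poly}(n,1/\eta)$. The tracker stops by the time it has received $4nNT$ witnesses.*
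3. *On stopping, it either fails or outputs a set $D$ of at most $2N$ vectors, each satisfying $\mathrm{cut}_g(h\mid R)\ge\eta/(4n)$.*
4. *If $L(g)\le M$, it does not fail, and any output contains a good direction for $g$.*

**Proof:** The tracker keeps a collection of sets of vectors, called *batches*. Initially there are none. Let $K$ be the span of $R$ and all vectors currently in batches. Fix a linear complement $G'$ of $K$, and a multiset $S\subseteq K$ of bias $\eta/(4M_1)$.

For $x\in G$, let $a(x)$ be the point of $G'$ in $x+K$, and define
$$e(x)=\mathbf E_{s\in S}\,g(a(x)+s).$$
This function is constant on cosets of $K$. By (3) it is within $\eta/4$ of $A_Kg$.

The tracker also keeps a table of cosets of $K$. It sets $\tau=e$ on these cosets and $\tau=0$ elsewhere. Whenever the batches change, it recomputes $K,G',S$ and empties the table. A witness $x$ is handled in one of two ways.

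*Case 1: $x+K$ is not in the table and $|e(x)|\ge\eta/4$.* Insert this coset.

Suppose the table now has $T$ cosets. For each of their representatives $a\in G'$, at least an $\eta/(4M_1)$ fraction of $s\in S$ satisfy $g(a+s)\ne0$. So some $s$ does this for at least $N$ representatives. Find such an $s$, and run FIND on $N$ of the resulting points of $s+G'$. If FIND fails, fail. Otherwise open a new batch consisting of its output. This batch is disjoint from the previous $K$.

*Case 2: otherwise.* In this case $|\tau(x)-A_Kg(x)|\le\eta/2$. Since $x$ is a witness,
$$|A_Rg(x)-A_Kg(x)|\ge\eta/2.$$
Choose $h_1,\dots,h_d$ from the batches, with $d\le n$, that together with $R$ span $K$. Let $K_j=R+\langle h_1,\dots,h_j\rangle$. Two consecutive numbers $A_{K_j}g(x)$ differ by at least $\eta/(2n)$.

Using (3), estimate all these numbers to within $\eta/(16n)$. Choose $j$ such that the estimates for $j-1$ and $j$ differ by at least $3\eta/(8n)$. By (5),
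$$\mathrm{cut}_g(h_j\mid R)\ge\mathrm{cut}_g(h_j\mid K_{j-1})\ge\eta/(4n).$$
Remove $h_j$ from its batch. If the batch becomes empty, stop and output its original contents.

Properties 1 and 3 and the time bound follow from this description. Property 4 follows from Lemma 3.3. It remains to count witnesses.

When a batch is opened, all earlier batches are nonempty. Pick one surviving vector from each batch. Each picked vector belonged to $K$ whenever a later batch was opened, and that later batch avoided $K$. The picked vectors are therefore linearly independent, and at most $n$ batches are ever opened.

It follows that at most $2Nn$ vectors are removed. Among any $T$ consecutive witnesses, one causes an opening, a removal or a failure. The total number of witnesses is thus at most $(n+2Nn+1)T\le4nNT$. ■

## 5 Main Theorem

The learner maintains a tree with a tracker at each node above the bottom level. We first fix its parameters:
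$$\lambda=M\lceil\log_2 2n\rceil,\qquad \ell=\lambda^{c'},\qquad b=2N\ell,\qquad Z=2b^{2M},\qquad \eta=\frac1{8Z}.$$
Here $\log_2(8n/\eta)=O(c'\lambda^2)$ and $\lambda\ge2$. So a sufficiently large absolute integer constant $c'$ ensures
$$\ell\ge M^{c+8}\log_2(8n/\eta).\tag{6}$$
The numbers $Z$, $1/\eta$ and $T$ are all $\lambda^{O(M)}$.

Each node $v$ carries an integer-valued function $g_v$. The root carries $f$. Edges are labeled by vectors, and the child of $v$ along an edge labeled $h$ carries $\Delta_hg_v$. The depth never exceeds $2M$. Hence $L(g_v)\le M_1$, and a query to $g_v$ costs at most $4^M$ queries to $f$.

Let $R_v$ be the span of the labels on the edges from $v$ to its current children. A node of depth less than $2M$ runs a tracker for $g_v$ and $R_v$, whose current function is $\tau_v$. This tracker is restarted whenever the set of children changes. At depth $2M$ we set $R_v=\{0\}$ and $\tau_v=0$. At any node, a witness is a point where
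$$\varepsilon_v=A_{R_v}g_v-\tau_v$$
has absolute value at least $\eta$.

Initially the tree consists of the root. When $v$ receives a witness, we apply these rules.

- If $v$ has depth $2M$, *reject* $v$. Otherwise pass the witness to its tracker.
- If the tracker fails, or produces the $(\ell+1)$st output in the lifetime of $v$, reject $v$.
- If it produces any other output $D$, give $v$ a new child for each $h\in D$.

Rejecting a node deletes its subtree. The learner cannot recognize good directions directly, and rejection is how it limits the work spent on the others.

**Lemma 5.1** *A node $v$ of depth $d$ with $L(g_v)\le M-d/2$ is never rejected. In particular, the root is never rejected.*

**Proof:** We use downward induction on $d$. If $d=2M$ then $g_v=0$, so there is no witness at $v$.

Let $d<2M$. By Lemma 4.1 no tracker at $v$ fails, and the $j$th output at $v$ contains a good direction $h_j$. The child along $h_j$ has norm at most $M-(d+1)/2$. By induction it is never rejected, so it remains as long as $v$ does.

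When the $j$th output is produced, $R_v$ therefore contains $h_1,\dots,h_{j-1}$. It follows that
$$\mathrm{cut}_{g_v}(h_j\mid\langle h_1,\dots,h_{j-1}\rangle)\ge\mathrm{cut}_{g_v}(h_j\mid R_v)\ge\eta/(4n).$$
By Lemma 3.5 and (6), there are at most $\ell$ outputs. ■

The next lemma recovers $f$ from the averages that the trackers approximate.

**Lemma 5.2** *From the current tree one can compute, in time polynomial in its size and $n$, numbers $\alpha_v\in[0,1]$ and subspaces $W_v$ such that*
$$f=\sum_v\alpha_vA_{W_v}A_{R_v}g_v.$$

**Proof:** At a node $v$, choose a basis $h_1,\dots,h_k$ of $R_v$ among its outgoing labels. Put $U_i=\langle h_1,\dots,h_i\rangle$. Since $A_{U_{i-1}}-A_{U_i}=\frac12A_{U_{i-1}}\Delta_{h_i}$, telescoping gives
$$g_v=A_{R_v}g_v+\tfrac12\sum_{i=1}^kA_{U_{i-1}}\Delta_{h_i}g_v.$$
Substitute this identity recursively, starting from $\alpha=1$ and $W=\{0\}$ at the root. The child along $h_i$ gets coefficient $\alpha_v/2$ and subspace $W_v+U_{i-1}$. Unused children and their descendants get coefficient 0 and subspace $\{0\}$. At a childless node, $R_v=\{0\}$ and the expansion ends. ■

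We can now prove a slightly more precise form of Theorem 1.1.

**Theorem 5.3 (Main Theorem)** *Let $f:G\to\mathbb Z$ have $L(f)\le M$. There is a deterministic algorithm with membership queries that repeatedly proposes a function $F$, and updates it on receiving any $x$ with $|f(x)-F(x)|\ge1/2$. Each $F$ is a combination of $\lambda^{O(M)}$ coset indicators, with coefficients of absolute value at most $M_1$. There are at most $n\lambda^{O(M)}$ updates, and the total time is $M^{O(M)}n^{O(1)}$.*

**Proof:** Maintain the tree above and propose
$$F=\sum_v\alpha_vA_{W_v}\tau_v.$$
A node creates at most $2N\ell=b$ children in its lifetime. So at most $1+b+\dots+b^{2M}\le Z$ nodes are ever created. By (1) and Lemma 4.1, $F$ is an explicit combination of at most $ZT$ coset indicators, with the stated bound on the coefficients.

Suppose $|f(x)-F(x)|\ge1/2$. By Lemma 5.2,
$$f-F=\sum_v\alpha_vA_{W_v}\varepsilon_v.$$
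Thus some node has $|A_{W_v}\varepsilon_v(x)|\ge1/(2Z)=4\eta$.

Every node satisfies $L(\varepsilon_v)\le M_1T$. For each $v$, construct a multiset $S_v\subseteq W_v$ of bias $\eta/(M_1T)$. By (3), there are $v$ and $s\in S_v$ with $|\varepsilon_v(x+s)|\ge3\eta$.

We know $\tau_v$ explicitly, and (3) lets us estimate $A_{R_v}g_v$. So we can estimate all the numbers $\varepsilon_v(x+s)$ to within $\eta$. Choose a pair $v,s$ whose estimate has absolute value at least $2\eta$. Then $x+s$ is a witness at $v$. Deliver it and apply the rules. By Lemma 5.1 the root survives, so the algorithm can always continue.

A node starts at most $1+\ell+b\le2b$ trackers: one at its creation, one after each accepted output, and one after each rejection of a child. Each tracker receives at most $4nNT$ witnesses. A node of depth $2M$ receives at most one. The number of updates is therefore at most
$$Z\cdot2b\cdot4nNT=n\lambda^{O(M)}.$$

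Each update takes time $\lambda^{O(M)}n^{O(1)}$. Finally, $(\ln2n)^k\le k!\cdot2n$ for every integer $k\ge0$. Taking $k=O(M)$ gives $\lambda^{O(M)}\le M^{O(M)}n$, which proves the time bound. ■

For Theorem 1.1, submit the rounding of $F$ as the equivalence query. Every counterexample satisfies $|f(x)-F(x)|\ge1/2$. The number of updates is bounded, so some hypothesis is confirmed within the stated time.

## 6 Applications

### 6.1 Learning under any distribution

In the PAC model with membership queries, the learner also receives labeled examples from an unknown distribution $\mathcal D$. With probability at least $1-\delta$, it must output a hypothesis with error at most $\epsilon$ under $\mathcal D$.

**Proof of Theorem 1.2:** We use the standard simulation [An]. Let $Q=n\lambda^{O(M)}$ bound the number of equivalence queries. Test each hypothesis on $\lceil\epsilon^{-1}\ln(Q/\delta)\rceil$ fresh examples. Return a misclassified example if there is one, and otherwise accept the hypothesis. A hypothesis with error above $\epsilon$ is accepted with probability at most $\delta/Q$. A union bound finishes the proof. ■

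### 6.2 Neural Nets

We convert $F$ to a circuit using small-bias sets, in the manner of Alon and Bruck [AB].

**Proof of Theorem 1.3:** Write $F=\sum_i\gamma_i\mathbf 1_{a_i+K_i}$, and let $w=1+\sum_i|\gamma_i|\le\lambda^{O(M)}$. For each coset,
$$\mathbf 1_{a+K}(x)=\mathbf E_{\chi\in K^\perp}\chi(a)\chi(x).$$
If $x\notin a+K$, the map $\chi\mapsto\chi(x+a)$ is a nontrivial parity function on the group $K^\perp$. So replacing $K^\perp$ by a multiset of bias $1/(4w)$ changes the right side by at most $1/(4w)$ at every point.

This gives a combination of $k\le\lambda^{O(M)}n^{O(1)}$ parity functions that is within $1/4$ of $F$. We may assume $k\ge1$. Round its coefficients to multiples of $1/(4k)$ and add the constant $1/(8k)$. The resulting function $F'$ never vanishes and is within $1/2$ of $F$. Moreover $8kF'$ has integer coefficients.

If $y$ counts the ones among the variables of a parity function, then that function equals
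$$1+2\sum_{j=1}^n(-1)^j\mathbf 1[y\ge j].$$
As in [Br], substituting this expression turns $\mathrm{sign}(F')$ into a depth two threshold circuit. Its size and weights satisfy the required bounds.

Submit this circuit as the equivalence query. A counterexample has $|f(x)-F'(x)|\ge1$, and hence $|f(x)-F(x)|\ge1/2$. So Theorem 5.3 applies. ■

## 7 Extensions

The learner need not know $M$. It can try $M=2,3,\dots$, abandoning a run if the run cannot continue or exceeds its time bound. The total time is still $M^{O(M)}n^{O(1)}$.

Both kinds of query have a role. Membership queries alone cannot distinguish the zero function from all point indicators with fewer than $2^n$ queries. On the other hand, every boolean function of $k$ variables has norm at most $2^{k/2}$. Theorem 1.2 without membership queries would therefore learn $k$-juntas with an exponent of $n$ independent of $k$, which is not known (cf. [Bl]).

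We have not obtained polynomial dependence on $M$. In particular, our theorem does not recover the running time of [BR], because a DNF formula with $O(\log n)$ terms may have norm $n^{\Omega(1)}$. The exponential cost enters through the length of the sums in Lemma 3.3 and through the depth of the tree. It remains open whether every boolean function can be learned exactly in time polynomial in $n$ and its spectral norm.
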